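# Exact Minimax Risk and a Two-Thirds Law for Weak Global Factors under Non-Synchronized Brownian Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines exactly how much accuracy is lost to non-synchronized trading when a large correlation matrix or its inverse is estimated. Prices follow a Brownian model with finitely many factors of bounded strength and independent idiosyncratic terms, and the number of assets is comparable to the number of days $T$. Each asset may have its own deterministic calendar, with bounded gaps and bounded frequency. The second moment matrix of the loadings may vary over finitely many known groups. We find the asymptotic minimax risk under the squared Frobenius norm, and attain it by a polynomial-time spectral procedure that adapts to factor strengths and volatilities. If no gap exceeds one day, $T$ non-synchronized days are asymptotically worth at least $2T/3$ synchronized days when the second moment matrices are equal, and at least $T/2$ when they commute. Both constants are sharp, and no positive constant works in general.

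**Key words:** High-dimensionality, international financial market, minimax risk, non-synchronized observations, phase transition, weak factors.

## 1 Introduction

Large volatility matrices are usually estimated by extracting strong factors with principal component analysis (PCA) and thresholding what remains (Fan et al., 2013; Choi and Kim, 2023a). The remainder may still contain weak factors, whose eigenvalues stay bounded (Onatski, 2012). With $p$ assets, such a factor contributes correlations of order $1/p$, which are far below any entrywise threshold. For synchronized data, it is known when these factors can be recovered and how accurately (Baik et al., 2005; Paul, 2007; Miolane, 2017; Donoho et al., 2018).

International data are not synchronized, because markets differ in closing times and holidays. The standard remedies are weekly returns and lead-lag corrections (Scholes and Williams, 1977; Burns et al., 1998; Hayashi and Yoshida, 2005), and efficiency theory is available in fixed dimension (Ogihara, 2022). In high dimension, Choi and Kim (2023b) proposed Structured-POET, which uses daily returns within continents and lower-frequency returns between them. They obtained upper bounds on its rates when the factor eigenvalues diverge polynomially. Their estimator sets the residual correlation between continents to zero, and they left open how to balance this specification error against estimation error. It has also remained unclear how much of the inefficiency they discuss is unavoidable.

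We answer both questions when the residual correlation is generated by weak factors, prices are Brownian, and $p\asymp T$. For deterministic calendars with bounded gaps and frequency, we obtain the exact asymptotic minimax Frobenius risk for the correlation matrix and its inverse. We attain it with a new procedure, called Calendar-PCA, and then compare it with the risk under synchronized trading. If the loadings have the same second moments in every group, no arrangement of daily closing times costs more than one third of the sample, at any fixed factor strength. Any method based on non-overlapping weekly returns loses at least four fifths. Under further conditions, strong global and national factors can be removed beforehand at no asymptotic cost.

The closest mathematical results concern spiked matrices with inhomogeneous noise. Bayes risks are known for variance profiles and multi-view models (Barbier and Reeves, 2020; Behne and Reeves, 2022; Guionnet et al., 2022), and for separable noise covariances (Zhang and Mondelli, 2024). Sharp spectral thresholds are known for block profiles (Mergny et al., 2024; Bandeira et al., 2024) and for finitely many views (Yang et al., 2026). De and Kunisky (2025) give detection lower bounds for general profiles, and Cheng et al. (2026) study sample eigenvectors under missing observations. In our problem, each asset sees the factor path through its own projection. These projections need not commute, so in general no change of basis produces a variance profile. We also allow nonrandom loadings and unknown strengths.

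Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Model Setup and Estimation Procedure

We write $|\cdot|$ for the Euclidean norm or the length of an interval, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. For $Q\succeq0$, let $g(Q)=Q(I+Q)^{-1}$.

### 2.1 Multi-Level Weak Factor Model

On $[0,T]$, the log prices satisfy
$$dX_i(t)=\sigma_i\{p^{-1/2}b_i'\,dG(t)+dZ_i(t)\},\qquad i=1,\dots,p,\tag{2.1}$$
where $\sigma_i>0$, and $G\in\mathbb R^k$ and $Z_1,\dots,Z_p$ are independent standard Brownian motions. The loading matrix $B=(b_1,\dots,b_p)'$ is nonrandom or independent of them. Put $\Xi=BB'/p$. The synchronized correlation matrix $R_0$ is the correlation matrix of $I+\Xi$. Our targets are $R_0^\iota$ for $\iota\in\{1,-1\}$.

The assets fall into $L$ known groups, such as countries. For $i$ in group $l$, we write
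$$b_i=\Theta_i^{1/2}\beta_i,\qquad\Theta_i=\Theta^{(l)},$$
where $\beta_i$ is a standardized loading and $\Theta=(\Theta^{(1)},\dots,\Theta^{(L)})$ is unknown. These $k\times k$ matrices may be singular. Hence a factor may be global, regional or national, and $k$ need only bound the number of factors.

Asset $i$ has a known deterministic calendar $t_{i0}<\dots<t_{in_i}$. With $I_{ij}=(t_{i,j-1},t_{ij}]$, we observe the normalized returns
$$y_a=|I_{ij}|^{-1/2}\{X_i(t_{ij})-X_i(t_{i,j-1})\},\qquad a=(i,j).$$
Let $\phi_{ij}=|I_{ij}|^{-1/2}1_{I_{ij}}$, and identify the span of these functions in $L^2[0,T]$ with $\mathbb R^N$. The calendar of asset $i$ is then summarized by the projection $P_i=\sum_j\phi_{ij}\phi_{ij}'$. Stacking the $\beta_i$ into $\beta\in\mathbb R^{pk}$ gives
$$y_a/\sigma_i=\beta'A_af+z_a,\qquad A_a=p^{-1/2}e_i\phi_{ij}'\otimes\Theta_i^{1/2},\tag{2.2}$$
where $f\in\mathbb R^{Nk}$ and $z$ are independent standard normal vectors. Define
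$$\mathcal A(Q)=\sum_aA_aQA_a',\qquad\mathcal A^*(q)=\sum_aA_a'qA_a=\frac1p\sum_iP_i\otimes\Theta_i^{1/2}q_i\Theta_i^{1/2},$$
where $q_i$ is the $i$th diagonal $k\times k$ block of $q$. The matrix $\mathcal A(Q)$ is block diagonal.

### 2.2 Calendar-PCA Procedure

Let $M$ be a known bound on the gaps and on $\|\Theta^{(l)}\|$, and fix $\tau,\eta\in(0,1/2)$. Choose a polynomial $\sum_{j=1}^mc_jx^j$ within $\tau$ of $(1+x)^\iota-1$ on $[0,M+1]$. For $\iota=1$, take $x$ itself.

1. Use $[0,(1-\tau)T]$ as a training period, and cut the rest into $m$ equal validation periods. Each period uses only the returns inside it. Let $\hat\sigma_i^2$ be the training average of $y_{ij}^2$, and divide all returns of asset $i$ by $\hat\sigma_i$.

2. Take a minimal $(1/\log p)$-net of the possible values of $\Theta$. At each net point, use the standardized training returns to form $Y=\sum_ay_aA_a$ and
$$H_\Theta=I+\mathcal A(I)-Y\{I+\mathcal A^*(I)\}^{-1}Y'.\tag{2.3}$$
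Let $\Pi_\Theta$ project onto the span of the vectors $(c'\Theta_i^{1/2}u_i)_{i\le p}$, where $c\in\mathbb R^k$ and $u=(u_i)$ is an eigenvector of $H_\Theta$ with eigenvalue in $[-\eta,\eta]$. If its rank exceeds $\sqrt\eta\,p$, set $\Pi_\Theta=0$.

3. If validation period $v$ starts at $s_0$, let $s_w=s_0+wM$, $w=1,\dots,n+1$, be the grid points inside it. Let $r_w$ be the vector of standardized previous-tick returns from $s_w$ to $s_{w+1}$. Compute
$$\hat\Xi_v=\frac1{nM}\sum_{|w-w'|\le1}r_wr_{w'}'-I,\qquad\hat\Psi=\sum_{j=1}^mc_j\hat\Xi_1\cdots\hat\Xi_j.$$

4. Among the best rank-$k$ approximations of the matrices $\Pi_\Theta\hat\Psi\Pi_\Theta$, select one with the largest Frobenius norm. Add $I$, and project in Frobenius norm onto $\{R\succeq0:\|R-I\|_F\le k(M+1)\}$. Call the result $\hat R_\iota$.

**Remark 2.1.** The procedure runs in polynomial time. With one factor of common strength $\theta$, (2.3) compares the slopes of linearly interpolated log prices in the metric $(I+\theta p^{-1}\sum_iP_i)^{-1}$. It is a calendar analogue of the matrices used by Saade et al. (2014) and Pak et al. (2023). Step 3 uses the lead-lag correction of Scholes and Williams (1977). The sample splitting follows Abadir et al. (2014) and Lam (2016), and the use of independent observations to estimate matrix powers follows Kong and Valiant (2017).

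## 3 Asymptotic Properties

Two assets have the same *type* if they share both group and calendar.

**Assumption 3.1.** The constants $k$, $L$ and $M\ge2$ are fixed, and $p\to\infty$.

(i) $1/M\le p/T\le M$, and $0\preceq\Theta^{(l)}\preceq MI$ for each $l$.

(ii) Every interval $(s,s+M]\subset[0,T]$ contains at least one and at most $M^2$ observation times of each asset.

(iii) The law of $\beta$ belongs to the class $\mathcal B$ defined by $p^{-1}\sum_iE|\beta_i|^8\le M(k+6)^4$ and
$$E\Big\|\sum_iw_i(\beta_i\beta_i'-I)\Big\|_F^2\le\sqrt p\,\sum_iw_i^2\quad\text{for all }w\in\mathbb R^p\text{ constant on types}.\tag{3.1}$$

**Remark 3.1.** Part (ii) permits different closing times, holidays, and mixtures of daily and weekly prices. Part (iii) holds for large $p$ if the $\beta_i$ are independent with $E\beta_i\beta_i'=I$ and suitably bounded eighth moments, even when all $p$ calendars differ. If each group shares a calendar, as in Choi and Kim (2023b), (3.1) is only a normalization for nonrandom loadings: take $\Theta^{(l)}$ to be the group average of $b_ib_i'$.

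Let $q$ be the largest positive semidefinite solution of
$$q=g\big(\mathcal A(g(\mathcal A^*(q)))\big),\tag{3.2}$$
which is obtained by iterating from $I$. Set
$$\bar\Theta=\frac1p\sum_i\Theta_i,\qquad\Delta=\frac1p\sum_i\Theta_i^{1/2}q_i\Theta_i^{1/2},\qquad V_1=I,\qquad V_{-1}=(I+\bar\Theta)^{-1},$$
$$\mathcal R_\iota=\operatorname{tr}\{(V_\iota\bar\Theta)^2\}-\operatorname{tr}\{(V_\iota\Delta)^2\}.\tag{3.3}$$
Thus $\Delta$ is the recoverable part of $\bar\Theta$. Below, $C$ depends only on $(k,L,M)$, and $C_\tau$ may also depend on $\tau$.

**Theorem 3.1.** *Under Assumption 3.1, the following hold for $\iota=\pm1$, uniformly over calendars, $\Theta$ and $\sigma$.*

*(i) Every estimator $\hat R$, even one that knows $\Theta$ and $\sigma$, satisfies*
$$\sup_{\mathcal B}E\|\hat R-R_0^\iota\|_F^2\ge\mathcal R_\iota-o(1).$$
*If there are $o(\sqrt p)$ types, the supremum may be restricted to nonrandom $\beta$.*

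*(ii) For fixed $\tau$ and $\eta$, Calendar-PCA satisfies*
$$\sup_{\mathcal B}E\|\hat R_\iota-R_0^\iota\|_F^2\le\mathcal R_\iota+C\tau^{1/3}+C_\tau\eta^{1/4}+o(1).$$

*Hence the minimax risk is $\mathcal R_\iota+o(1)$, and Calendar-PCA attains it along suitable slowly decreasing sequences $\tau,\eta$.*

We next express the cost of non-synchronization in numbers of observations. If all assets share a calendar with $n$ returns, (3.2) reduces to
$$\Delta=\frac1p\sum_i\Theta_i^{1/2}g\Big(\frac np\Theta_i^{1/2}g(\Delta)\Theta_i^{1/2}\Big)\Theta_i^{1/2}.\tag{3.4}$$
For real $n>0$, let $\Delta^{\rm syn}(n)$ be its largest solution, and let $\mathcal R^{\rm syn}_\iota(n)$ be the resulting risk (3.3). For one factor of common strength $\theta$, this gives the classical value
$$\Delta^{\rm syn}(n)=\frac{(\theta^2-p/n)_+}{\theta+p/n}.\tag{3.5}$$
Let $h=\max_iT^{-1}\sum_j|I_{ij}|^2$ be the largest length-weighted mean gap, and let $h_{\max}\ge h$ be the largest gap. Let $K$ be the $p\times p$ matrix with $K_{ii'}=\operatorname{tr}(P_iP_{i'})$.

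**Theorem 3.2.** *Under Assumption 3.1, the following hold for large $T$ and $\iota=\pm1$.*

*(i) $\mathcal R_\iota\ge\mathcal R_\iota^{\rm syn}(\max_in_i)$.*

*(ii) (Two-thirds law.) If the $\Theta^{(l)}$ are equal, then $\mathcal R_\iota\le\mathcal R_\iota^{\rm syn}\big(\frac{2T}{3h}-C\big)$.*

*(iii) (One-half law.) If the $\Theta^{(l)}$ commute, then $\mathcal R_\iota\le\mathcal R_\iota^{\rm syn}\big(\frac T{2h_{\max}}-C\big)$.*

*(iv) For one factor of common strength $\theta$, $\Delta>0$ if and only if $\rho:=\theta^2\lambda_{\max}(K)/p^2>1$. If $\liminf\rho>1$, then $\liminf\Delta>0$.*

*(v) For suitable $(k,L,M)$, there are designs with one fixed closing time per day in each group such that $\liminf\{\mathcal R_\iota-\mathcal R^{\rm syn}_\iota(cT)\}>0$. They exist with equal $\Theta^{(l)}$ for every $c>2/3$, with commuting $\Theta^{(l)}$ for every $c>1/2$, and with general $\Theta^{(l)}$ for every $c>0$.*

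**Remark 3.2.** By part (i), keeping only every $d$th daily price is worth at most $T/d$ synchronized days. By part (iv), ignoring the residual correlation is asymptotically minimax when $\rho\le1$, and is not when $\liminf\rho>1$. For example, three equal continents closing eight hours apart have $\lambda_{\max}(K)/(pT)\to19/27$. At $p/T=6$, roughly the ratio in the empirical study of Choi and Kim (2023b), the formulas give these critical strengths.

| Data used | Critical $\theta$ |
|---|---|
| Synchronized daily returns (infeasible) | 2.45 |
| Non-synchronized daily returns | 2.92 |
| Daily returns of one continent | 4.24 |
| Non-overlapping weekly returns | at least 5.48 |

Finally, we allow strong factors. For $i$ in group $l$, add $\sigma_i\lambda_i'dF^l(t)$ to (2.1), where $F^l$ is a standard Brownian motion of known fixed dimension $r_l$. The $F^l$ are jointly independent of $(B,G,Z)$ and may share components, so they cover both global and national factors. Let $\Lambda_l$ and $B_l$ collect the nonrandom $\lambda_i'$ and the $b_i'$ of group $l$. The matrix $R_0$ keeps its definition and is now the residual correlation matrix.

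In each period and group, let $\hat E_1$ and $\hat E_2$ project onto the leading $r_l$ left and right singular vectors of the matrix $y$ of standardized returns. Draw an independent standard normal matrix $\tilde z$, and replace $y$ by
$$\tilde z+(I-\hat E_1)(y-\tilde z)(I-\hat E_2).\tag{3.6}$$

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and that each group shares a calendar. Suppose that $\lambda_{\min}(\Lambda_l'\Lambda_l)\to\infty$ and that the projection of $B_l$ on the column space of $\Lambda_l$ has norm $o_P(\sqrt p)$. In Step 1, use any training-period estimates with $\max_i|\hat\sigma_i/\sigma_i-1|=o_P(1)$. Then Calendar-PCA applied after (3.6) obeys the risk bound in Theorem 3.1(ii), and $\mathcal R_\iota-o(1)$ remains a minimax lower bound.*

## 4 Conclusion

For Brownian prices with weak factors and $p\asymp T$, one matrix equation gives the minimax Frobenius risk under every calendar allowed by Assumption 3.1. When the loadings have equal second moments across groups, different daily closing times cost at most one third of the sample, so most of the loss from weekly sampling is avoidable.

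The results are asymptotic, and we have not studied finite-sample tuning. Serial dependence, stochastic volatility, sparse idiosyncratic correlation and a growing number of groups are outside the present theory.

## Appendix: Proofs

### A.1 Preliminaries

By scale invariance, take $\sigma_i=1$. Write $x=(\beta,f)$, $\mu_a=\beta'A_af$ and $\tilde P_i=P_i\otimes I_k$. The $A_a$ are Frobenius-orthogonal, and
$$\|A_a\|_F^2\le C/p,\qquad\|\mathcal A(I)\|+\|\mathcal A^*(I)\|\le C,\qquad\operatorname{tr}\mathcal A^*(I)\le Cp.\tag{A.1}$$
The variables $|\beta|^2/p$ and $\max_i|\tilde P_if|^2/p$ are independent, bounded in $L^4$, and at most $C$ with probability tending to one. Their product bounds $|\mu|^2/(Cp)$.

Let $W_0=p^{-1/2}\sum z_{ij}e_i\phi_{ij}'$. For a unit vector $u\in\mathbb R^p$, $|W_0'u|$ has mean at most $C$ and is $p^{-1/2}$-Lipschitz in $z$. Gaussian concentration and a net of the sphere show that $\|W_0\|$ has bounded moments and is at most $C$ with probability tending to one. Hence $Y_0=p^{-1/2}\sum y_{ij}e_i\phi_{ij}'$ satisfies $P(\mathcal E)\to1$ for $\mathcal E=\{\|Y_0\|\le C\}$. Note that $Y=\operatorname{diag}(\Theta_i^{1/2})(Y_0\otimes I_k)$.

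By Assumption 3.1(iii), $B'B/p-\bar\Theta$ and $\|\operatorname{diag}\Xi\|_F$ are $o_P(1)$. With $\Psi=(I+\Xi)^\iota-I$, the Woodbury formula gives
$$E\|R_0^\iota-I-\Psi\|_F^2+E\|\Psi-\iota BV_\iota B'/p\|_F^2\to0.\tag{A.2}$$
Here and later, uniform integrability holds because the Frobenius norms involved are at most $C(1+|\beta|^2/p)$. We also use that $\operatorname{tr}\{(V_\iota X)^2\}$ is convex and increasing on $X\succeq0$.

Let
$$\mathsf A_a=\begin{pmatrix}0&A_a\\A_a'&0\end{pmatrix},\qquad\mathcal K(X)=\sum_a\mathsf A_aX\mathsf A_a,\qquad\mathsf I_1=\operatorname{diag}(I_{pk},0).$$
By (A.1), $\|\mathcal K(X)\|\le C\|X\|$. For $0\le\epsilon\le1$, put $\Phi_\epsilon(q)=g(\epsilon I+\mathcal A(g(\mathcal A^*q)))$. Since $g$ is operator monotone and concave, $\Phi_\epsilon$ is monotone and concave. Its iterates from $I$ decrease to a fixed point $q^\epsilon$, which is block diagonal and constant on types. This fixed point dominates every *subsolution*, meaning every $q\succeq0$ with $q\preceq\Phi_\epsilon(q)$. Define
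$$\mathsf Q=\operatorname{diag}(q^\epsilon,g(\mathcal A^*q^\epsilon)),\qquad\mathsf J=\epsilon\mathsf I_1+\mathcal K(\mathsf Q),\qquad\mathsf D=I-\mathsf Q=(I+\mathsf J)^{-1}.$$
Then $\|\mathsf J\|\le C$ and $\operatorname{tr}\mathsf Q\le\operatorname{tr}\mathsf J\le Cp$. The maps $\mathcal L_0(X)=\mathsf DX\mathsf D$ and $\mathcal L_{t+1}=\mathcal L_0\mathcal K\mathcal L_t$ are positive and self-adjoint.

**Lemma A.1.** *We have*
$$\sum_{t\ge0}\mathcal L_t(\mathsf J^2+\epsilon\mathsf I_1)\preceq\mathsf Q.\tag{A.3}$$
*Replacing $q^0$ by $q^\epsilon$ changes $\Delta$ by at most $C\epsilon^{1/3}$. Deleting $d$ returns changes $\Delta$ by at most $C(d/p^2)^{1/3}$.*

*Proof.* Since $\mathsf D^{-1}\mathsf Q\mathsf D^{-1}=\mathsf J^2+\mathsf J$, we have $\mathsf Q=\mathcal L_0(\mathsf J^2+\epsilon\mathsf I_1)+\mathcal L_0\mathcal K(\mathsf Q)$. Iterating gives (A.3).

Now give term $a$ of $\mathcal A$, $\mathcal A^*$ and $\mathcal K$ a weight $w_a\in[0,1]$, and let $\epsilon>0$. The fixed point is unique. Indeed, if $q$ is one and $s\le1$ is maximal with $q\succeq sq^\epsilon$, concavity gives $q\succeq sq^\epsilon+(1-s)g(\epsilon)I$, which forces $s=1$.

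By (A.3), $\mathcal L_t(\mathsf I_1)\to0$. The map $\mathcal L_0\mathcal K$ is positive and swaps the two diagonal blocks, so its powers tend to zero on symmetric block diagonal matrices. The implicit function theorem therefore applies to $\mathsf Q=g(\mathsf J)$. Along a path on which $\epsilon$ and the $w_a$ increase,
$$\dot{\mathsf Q}=\sum_t\mathcal L_t\big(\dot\epsilon\,\mathsf I_1+\dot{\mathcal K}(\mathsf Q)\big)\succeq0.$$
Using $\mathsf Q^2\preceq\mathsf J^2$, self-adjointness and (A.3), we get
$$\operatorname{tr}(q^2\dot q)\le\operatorname{tr}(\mathsf J^2\dot{\mathsf Q})\le\operatorname{tr}\{\mathsf Q(\dot\epsilon\,\mathsf I_1+\dot{\mathcal K}(\mathsf Q))\}\le pk\dot\epsilon+\frac Cp\sum_a\dot w_a.$$
For $\tilde q\succeq q\succeq0$, expanding the cube shows that $\operatorname{tr}(\tilde q-q)^3\le\operatorname{tr}\tilde q^3-\operatorname{tr}q^3$. Integrate along the path and apply Hölder's inequality to bound $\operatorname{tr}(\tilde q-q)/p$. Finally, let the initial $\epsilon$ decrease to zero. The limit of $q^\epsilon$ is a fixed point of $\Phi_0$ dominating $q^0$, so it equals $q^0$. ∎

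### A.2 Proof of Theorem 3.1(i)

We use a variant of the van Trees inequality.

**Lemma A.2.** *Let $y=\mu(x)+z$, where $\mu$ is polynomial and $x,z$ are independent standard normal. Put $\Gamma_w=\operatorname{cov}(\partial_w\mu,\mu\mid y)$. For all vectors $u,w$,*
$$E\operatorname{var}(u'x\mid y)\ge2u'w-|w|^2-E|E(\partial_w\mu\mid y)|^2-E\operatorname{tr}(\Gamma_w^2).$$

*Proof.* For a function $F$ and a vector field $\xi$ in the Gaussian Sobolev space $W^{1,2}$, the Gaussian divergence $\delta\xi$ satisfies
$$E(F\delta\xi)=E(\nabla F'\xi),\qquad E(\delta\xi)^2=E|\xi|^2+E\operatorname{tr}\{(\nabla\xi)^2\}$$
(Nualart, 2006, Section 1.3). On the space of $(x,z)$, take $\xi=(w,-E(\partial_w\mu\mid y))$ and $F=u'x-\psi(y)$, where $\psi(y)=E(u'x\mid y)$. These functions and their derivatives are polynomials in $x$ and in posterior moments, so they have all moments.

The rows of $\nabla\xi$ belonging to $x$ vanish, and its $(z,z)$ block is $-\Gamma_w$. Hence $\operatorname{tr}\{(\nabla\xi)^2\}=\operatorname{tr}(\Gamma_w^2)$. Also,
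$$E(\nabla F'\xi)=u'w-E\big[\nabla\psi(y)'\{\partial_w\mu-E(\partial_w\mu\mid y)\}\big]=u'w.$$
Now expand $E(F-\delta\xi)^2\ge0$. ∎

Let $\beta$ be standard normal. This law lies in $\mathcal B$ for large $p$. Set $\epsilon=p^{-1/3}$.

**Step 1: side information.** Following Eldan (2020), let $\mathcal G_s$ be generated by $y$ and $(ux+\mathcal W_u)_{u\le s}$, where $\mathcal W$ is an independent Brownian motion. Let $\mathcal F_s\subset\mathcal G_s$ use $y$ and only the $\beta$-coordinates of this process. Put $\hat x_s=E(x\mid\mathcal G_s)$ and $\Omega_s=\operatorname{cov}(x\mid\mathcal G_s)$. The filtering equation is $d\hat x_s=\Omega_s\,d\bar{\mathcal W}_s$, with $\bar{\mathcal W}$ the innovation Brownian motion. It gives $\int_0^\infty E\Omega_s^2\,ds\preceq I$. The same holds for $\operatorname{cov}(\beta\mid\mathcal F_s)$.

Draw $s$ uniformly from $[2\epsilon,3\epsilon]$, and include it in expectations through Step 2. Then
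$$E\|\Omega_{\beta\beta}\|_F^2\le Cp/\epsilon,\qquad E\|\tilde P_i\Omega_{ff}\tilde P_i\|_F^2\le Cp/\epsilon.\tag{A.4}$$

**Step 2: a subsolution.** Given $s$, apply Lemma A.2 to the sufficient statistic for $\mathcal G_s$, whose mean is $(\mu,\sqrt s\,x)$. The added coordinates contribute $s|w|^2$ to the third term and nothing to the trace. We use
$$\|\operatorname{cov}(\zeta_1,\zeta_2\mid\mathcal G_s)\|_F^2\le\|\operatorname{cov}(\zeta_1\mid\mathcal G_s)\|\,E(|\zeta_2|^2\mid\mathcal G_s).\tag{A.5}$$

First let $w$ be a unit vector in the $f$-coordinates. Then $\partial_w\mu_a=\beta'A_aw$, so $\operatorname{tr}(\Gamma_w^2)=\operatorname{tr}\{\operatorname{cov}(\beta,\zeta\mid\mathcal G_s)^2\}$ with
$$\zeta=\sum_a\mu_aA_aw=\mathcal A(wf')\beta.$$
The entries of the block diagonal matrix $\mathcal A(wf')$ are centered normal with variance at most $C/p^2$. Thus $|\zeta|^2$ has $L^2$ norm at most $C/p$. By (A.4) and (A.5), $E\operatorname{tr}(\Gamma_w^2)\le C(p\epsilon)^{-1/2}=C\epsilon$.

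Next let $w$ be a unit vector in the $\beta_i$-coordinates. Only the returns of asset $i$ enter the trace, and (A.5) gives
$$\operatorname{tr}(\Gamma_w^2)\le\frac Cp\|\tilde P_i\Omega_{ff}\tilde P_i\|\,E\Big(\sum_j\mu_{ij}^2\Bigm|\mathcal G_s\Big).$$
The sum is bounded in $L^2$, so the expectation is again at most $C\epsilon$.

Let $\check Q=E\hat f\hat f'$, and let $\check q$ be the block diagonal part of $E\hat\beta\hat\beta'$. Since $E\Omega=I-E\hat x\hat x'$, optimizing Lemma A.2 over $w$ in each of these coordinate spaces gives
$$\check Q\preceq g(C\epsilon I+\mathcal A^*\check q)\preceq C\epsilon I+g(\mathcal A^*\check q),\qquad\check q\preceq g(C\epsilon I+\mathcal A\check Q).$$
So $\check q$ is a subsolution of $\Phi_{C\epsilon}$, after enlarging $C$. By Lemma A.1 and Jensen's inequality, for every unit vector $c\in\mathbb R^k$,
$$E|E(Bc\mid\mathcal G_{2\epsilon})|^2/p\le c'\Delta c+o(1).\tag{A.6}$$

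**Step 3: an upper tail bound.** Fix $s\in(0,\epsilon]$ with $E\|\operatorname{cov}(\beta\mid\mathcal F_s)\|_F^2\le pk/\epsilon$, and put $\hat B=E(B\mid\mathcal F_s)$. Let $v=Bc/\sqrt M$ and $y^1=\sqrt\epsilon\,v+z^1$, with fresh standard normal noise $z^1$. As $v$ is a linear contraction of $\beta$, the pair $(\mathcal F_s,y^1)$ can be simulated from $\mathcal G_{2\epsilon}$.

Let $D$ be the relative entropy of the law of $y^1$ given $\mathcal F_s$ with respect to $N(0,I)$. The variational formula for entropy and the Gaussian log-Sobolev inequality give, respectively,
$$\frac\epsilon2|E(v\mid\mathcal F_s)|^2\le D\le\frac\epsilon2E\big\{|E(v\mid\mathcal F_s,y^1)|^2\bigm|\mathcal F_s\big\}.\tag{A.7}$$
Also, $D=E(\ell_1-\ell_0\mid\mathcal F_s)$, where $\ell_1$ and $\ell_0$ are the log likelihood ratios against pure noise, with and without $y^1$.

In either experiment, let $\bar\mu(x)$ be the full mean vector. The gradient of $\ell$ in the data is the posterior mean of $\bar\mu$, whose squared length has $L^2$ norm at most $Cp$. Moreover,
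$$\|\nabla\bar\mu\|^2\le C(1+\|\mathcal A(ff')\|+\|\mathcal A^*(\beta\beta')\|)$$
is bounded in $L^2$. The Gaussian Poincaré inequality in $x$ and the noise yields $\operatorname{var}(\ell_j)\le Cp$. Thus $\operatorname{var}(D)\le Cp=o(\epsilon^2p^2)$.

With (A.6) and (A.7), this gives $|\hat Bc|^2/p\le c'\Delta c+o_P(1)$. Since $\|\hat B'\hat B\|/p=O_P(1)$, finite nets of the sphere in $\mathbb R^k$ give $\hat B'\hat B/p\preceq\Delta+o_P(1)I$.

**Step 4: the Bayes risk.** The posterior mean of $BV_\iota B'/p$ differs from $\hat BV_\iota\hat B'/p$ by at most $C\|\operatorname{cov}(\beta\mid\mathcal F_s)\|_F/p$ in Frobenius norm, which tends to zero in $L^2$. By (A.2), the Bayes risk given $\mathcal F_s$ is therefore
$$E\operatorname{tr}\{(V_\iota B'B/p)^2\}-E\operatorname{tr}\{(V_\iota\hat B'\hat B/p)^2\}+o(1)\ge\mathcal R_\iota-o(1).$$
Withholding the side information can only increase it.

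For nonrandom loadings, let $S_t$ be the sum of $\beta_i\beta_i'-I$ over type $t$, which has $p_t$ members. Then $\sum_t\|S_t\|_F^2/p_t$ has mean $o(\sqrt p)$. By Cauchy–Schwarz and the law of large numbers, the point mass at a Gaussian draw lies in $\mathcal B$ with probability tending to one. On that event the target lies in a fixed Frobenius ball around $I$, to which estimators may be restricted. The complementary event then contributes $o(1)$. ∎

### A.3 Proof of Theorem 3.1(ii)

Until the last sentence of this subsection, $\mathcal A$, $q$ and $\Delta$ refer to the training period. Let $\mathsf W=\sum z_a\mathsf A_a$ and $\mathsf S=\sum\mu_a\mathsf A_a$. Define
$$U_{-1}=0,\qquad U_0=\mathsf D,\qquad U_{t+1}=\mathsf D\{\mathsf WU_t-\mathcal K(\mathsf D)U_{t-1}\}.$$
The generating function $\sum_ts^tU_t$ equals $\{\mathsf D^{-1}-s\mathsf W+s^2\mathcal K(\mathsf D)\}^{-1}$. Hence $U_t$ is symmetric, and $\partial U_t/\partial z_a=\sum_{r+r'=t-1}U_r\mathsf A_aU_{r'}$. We write $\approx$ for equality up to $O(p^{-1/2})$ in operator norm. Constants in $O(\cdot)$ may depend on the fixed indices $s,t$.

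**Lemma A.3.** *For fixed $s,t$ and deterministic $X$ of bounded norm, $E(U_sXU_t)\approx1_{\{s=t\}}\mathcal L_t(X)$. For $t\ge1$, $EU_t\approx0$, and $E(u'U_tv)^2=O(1/p)$ uniformly over unit vectors $u,v$.*

*Proof.* We use integration by parts and the Poincaré inequality, as in Haagerup and Thorbjørnsen (2005). Let $F$ be a fixed polynomial in $\mathsf W$ and bounded deterministic matrices, and put $\tilde F=F-EF$. By (A.1), $\sum_a\{\operatorname{tr}(\mathsf A_aX)\}^2\le C\|X\|_F^2/p$ for every $X$. The Poincaré inequality thus gives
$$\operatorname{var}\{\operatorname{tr}(XF)\}=O(\|X\|_F^2/p).\tag{A.8}$$

We claim that $E\|\mathcal K(\tilde F)\|^2=O(1/p)$, and check each block.

- The upper diagonal block has at most $pk^2$ nonzero entries. Each has the form $\operatorname{tr}(X\tilde F)$ with $\|X\|_F^2\le C/p$, so (A.8) suffices.
- The lower diagonal block has norm at most $C$ times the average norm of the $p$ diagonal $k\times k$ blocks of $\tilde F_{11}$. Again (A.8) suffices.
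- The off-diagonal block $\sum_aA_a\tilde F_{21}A_a$ has orthogonal summands. By Bessel's inequality, its squared Frobenius norm is at most
$$\frac C{p^2}\sum_{i,j}\|(\phi_{ij}'\otimes I)\tilde F_{21}(e_i\otimes I)\|_F^2\le\frac Cp\|\tilde F\|^2.$$
The other off-diagonal block is treated in the same way.

Consequently, $E\{\mathcal K(F_1)F_2\}\approx\mathcal K(EF_1)EF_2$ for any two such polynomials. Integration by parts gives $E(\mathsf WU_t)\approx\sum_{r+r'=t-1}\mathcal K(EU_r)EU_{r'}$, so $EU_t\approx0$ for $t\ge1$ by induction. Together with (A.8), this proves the second statement.

For $N_{s,t}=E(U_sXU_t)$, the same argument gives
$$E(\mathsf WU_sXU_t)\approx\mathcal K(\mathsf D)N_{s-1,t}+\mathcal K(N_{s,t-1})\mathsf D.$$
Hence $N_{s+1,t}\approx\mathcal L_0\mathcal K(N_{s,t-1})$. Since $N_{0,0}=\mathcal L_0(X)$ and $N_{0,t}\approx0\approx N_{t,0}$ for $t\ge1$, the first statement follows. ∎

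Let $H$ be the matrix (2.3) at the true $\Theta$ and $\sigma$.

**Lemma A.4.** *(a) For each fixed integer $n_0$, there is a random vector $\tilde\beta$ with $E|\tilde\beta|^2\le pk+o(p)$ and $E(|H\tilde\beta|^21_{\mathcal E})\le Cp/n_0+o(p)$ such that, uniformly over unit $c\in\mathbb R^k$,*
$$\frac1pE\sum_i\{c'\Theta_i^{1/2}(\beta_i-\tilde\beta_i)\}^2\le c'(\bar\Theta-\Delta)c+o(1).\tag{A.9}$$
*(b) The number $r$ of eigenvalues of $H$ in $[-2\eta,2\eta]$ satisfies $E(r1_{\mathcal E})\le C\eta p+o(p)$.*

*Proof.* Put $\mathsf H=I+\mathcal K(I)-\mathsf W-\mathsf S$, $\mathsf R=\sum_{t=0}^nU_t$ and $\mathsf N=\mathcal K(\mathsf D)U_n-\mathsf D^{-1}U_{n+1}$. Summing the recursion for $U_t$ gives
$$(\mathsf H+\epsilon\mathsf I_1)\mathsf R=I+\mathsf N-\mathsf S\mathsf R.\tag{A.10}$$
By (A.3), we can choose $n\le n_0$ such that
$$\operatorname{tr}(\mathcal L_n+\mathcal L_{n+1})(\mathsf J^2+\epsilon\mathsf I_1)\le Cp/n_0.\tag{A.11}$$
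Also,
$$\big(I,\ Y\{I+\mathcal A^*(I)\}^{-1}\big)\,\mathsf H=(H,\ 0),\tag{A.12}$$
and the first factor has norm at most $C$ on $\mathcal E$.

(a) Take $\epsilon=0$, and let $\tilde\beta$ be the first block of $\tilde x=\mathsf R\mathsf Jx$. Call a bounded deterministic matrix *regular* if it equals $\operatorname{diag}(X_1,\dots,X_p,X_f)$ with $k\times k$ blocks $X_i$ constant on types. The matrices $\mathsf J$ and $\mathsf Q$ are regular, and products and the maps $\mathcal L_t$ preserve regularity. By (3.1), $E(x'Xx)=\operatorname{tr}X+o(p)$ for regular $X$. In addition, $|\mathsf Jx|^2/p$ is bounded in $L^2$.

For regular $X\succeq0$ with $X_f=0$, Lemma A.3 and (A.3) now give
$$E(\tilde x'X\tilde x)=\sum_{t\le n}\operatorname{tr}\{X\mathcal L_t(\mathsf J^2)\}+o(p)\le\operatorname{tr}(X\mathsf Q)+o(p),$$
$$E(x'X\tilde x)=\operatorname{tr}(X\mathsf Q)+o(p).$$
Taking $X_i=I$ bounds $E|\tilde\beta|^2$, and taking $X_i=\Theta_i^{1/2}cc'\Theta_i^{1/2}$ proves (A.9).

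Since $U_0\mathsf J=\mathsf Q$, (A.10) gives
$$\mathsf H\tilde x=\mathsf N\mathsf Jx-\sum_{t=1}^n\mathsf SU_t\mathsf Jx-(\mathsf S\mathsf Qx-\mathsf Jx).$$
The first term has mean square at most $Cp/n_0+o(p)$, by Lemma A.3 and (A.11). Given $x$, the second has mean square $O(\|\mathsf S\|_F^2|\mathsf Jx|^2/p)$, by Lemma A.3. As $\|\mathsf S\|_F^2\le C|\mu|^2/p$, its unconditional mean square is $O(1)$. The last term is
$$\mathsf S\mathsf Qx-\mathsf Jx=\big(\mathcal A(Q(ff'-I))\beta,\ \ \mathcal A^*(q(\beta\beta'-I))f\big),\qquad Q=g(\mathcal A^*q).$$
The entries of the block diagonal matrix $\mathcal A(Q(ff'-I))$ are centered Gaussian quadratic forms with variance at most $C/p$. So the first component has mean square $O(1)$. Applying (3.1) entrywise, the second has mean square
$$E\|\mathcal A^*(q(\beta\beta'-I))\|_F^2\le C\sqrt p\sum_i\|P_i\|_F^2/p^2=O(\sqrt p).$$
Now apply (A.12).

(b) Take $\epsilon=\eta$ and $n_0\ge\eta^{-2}$. Lemma A.3, (A.3) and (A.11) give
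$$E\|\mathsf R\mathsf I_1\|_F^2\le Cp/\eta+o(p),\qquad E\|\mathsf N\mathsf I_1\|_F^2\le C\eta p+o(p).$$
Also, $E\|\mathsf S\mathsf R\|_F^2=O(1)$. By (A.10) and (A.12), $(H+\eta I)\mathsf R_{11}=I+\mathsf Z$ with $E(\|\mathsf Z\|_F^21_{\mathcal E})\le C\eta p+o(p)$. Multiplying by the spectral projection of $H$ for $[-2\eta,2\eta]$ yields $\sqrt r\le3\eta\|\mathsf R_{11}\|_F+\|\mathsf Z\|_F$. Square this and take expectations on $\mathcal E$. ∎

**Step 1: one candidate subspace is good.** Let $H_*$ and $\Pi_*$ be computed at the net point nearest to the true $\Theta$. Given $B$, $\hat\sigma_i^2$ is $1+|b_i|^2/p$ times a normalized chi-square variable. So $\max_i|\hat\sigma_i-1|=o_P(1)$, and hence $\|H_*-H\|=o_P(1)$. By Weyl's inequality, Lemma A.4(b) and Markov's inequality, the rank cap binds for $\Pi_*$ with probability at most $C\sqrt\eta+o(1)$.

The distance from $\tilde\beta$ to the span of the selected eigenvectors is at most $|H_*\tilde\beta|/\eta$. When the cap does not bind, it follows that
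$$|(I-\Pi_*)Bc|\le\Big[\sum_i\{c'\Theta_i^{1/2}(\beta_i-\tilde\beta_i)\}^2\Big]^{1/2}+\frac C\eta|H\tilde\beta|+o_P(1)|\tilde\beta|.$$
On the exceptional events, bound the left side by $|Bc|$ and use $B'B/p-\bar\Theta\to0$ in $L^1$. Apply Lemma A.4(a), letting first $p$ and then $n_0$ tend to infinity. We obtain
$$E(B'\Pi_*B)/p\succeq\Delta-\{C\sqrt\eta+o(1)\}I.$$
By (A.2) and Jensen's inequality,
$$E\|\Pi_*\Psi\Pi_*\|_F^2\ge\operatorname{tr}\{(V_\iota\Delta)^2\}-C\sqrt\eta-o(1).\tag{A.13}$$

**Step 2: validation.** Condition on $B$ with $\|\Xi\|\le M+1$, an event of probability tending to one. First standardize the validation returns by the true $\sigma_i$. The vector $r_w$ depends only on increments in $(s_{w-1},s_{w+1}]$ and has covariance of norm at most $C$. For any two assets, the intervals covered by all the $r_w$ overlap for a time $nM+O(M)$. Hence $\|E\hat\Xi_v-\Xi\|\le C/n$.

For unit vectors $u_1,u_2$, the sequence $(u_1'r_w,u_2'r_w)_w$ is Gaussian with covariance of bounded norm. Bernstein's inequality for Gaussian quadratic forms gives
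$$P\{|u_1'(\hat\Xi_v-E\hat\Xi_v)u_2|>t\}\le2\exp\{-n\min(t,t^2)/C\}.$$
By a net argument, fixed matrices $X_1,X_2$ of rank at most $r$ satisfy
$$\|X_1(\hat\Xi_v-\Xi)X_2\|\le C\|X_1\|\|X_2\|(\sqrt{r/n}+r/n)$$
with probability at least $1-2e^{-r}$. Taking $r=p$ gives $\|\hat\Xi_v\|\le C_\tau$. Next take $r=\sqrt\eta\,p$ in each term of
$$\Pi_\Theta(\hat\Xi_1\cdots\hat\Xi_j-\Xi^j)\Pi_\Theta=\sum_{v\le j}\Pi_\Theta\hat\Xi_1\cdots\hat\Xi_{v-1}(\hat\Xi_v-\Xi)\Xi^{j-v}\Pi_\Theta,$$
conditioning on the earlier periods. Using $\hat\sigma_i$ instead of $\sigma_i$ changes each $\hat\Xi_v$ by $o_P(1)$ in norm. The net of values of $\Theta$ has polylogarithmic size, so with probability tending to one,
$$\max_\Theta\|\Pi_\Theta(\hat\Psi-\Psi)\Pi_\Theta\|\le\delta:=\tau+C_\tau\eta^{1/4}.$$

**Step 3: selection.** Since $\Psi$ has rank at most $k$, each rank-$k$ approximation lies within $C\delta$ of $\Pi_\Theta\Psi\Pi_\Theta$ in Frobenius norm. For every projection $\Pi$, we have $\|\Psi-\Pi\Psi\Pi\|_F^2=\|\Psi\|_F^2-\|\Pi\Psi\Pi\|_F^2$. The selected matrix therefore has squared distance from $\Psi$ at most
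$$\|\Psi\|_F^2-\|\Pi_*\Psi\Pi_*\|_F^2+C(\delta+\delta^2).$$
The final convex set contains $R_0^\iota$ with probability tending to one, and projecting onto it makes the loss uniformly integrable. Take expectations and use (A.2) and (A.13). The training period omits at most $C\tau p^2$ returns, so by Lemma A.1 its $\Delta$ is within $C\tau^{1/3}$ of the full-sample value. ∎

### A.4 Proof of Theorem 3.2

The risk (3.3) decreases in $\Delta$, so it suffices to compare values of $\Delta$. The right side of (3.4) is monotone, and $\Delta^{\rm syn}(n)$ dominates its subsolutions.

**(i)** Since $\mathcal A^*q\preceq I\otimes\Delta$, we have $g(\mathcal A^*q)\preceq I\otimes g(\Delta)$. Thus $\Delta$ is a subsolution of (3.4) with $n=\max_in_i$.

For (ii)–(iv), diagonalize the $\Theta^{(l)}$ simultaneously. Equation (3.2) then splits into $k$ scalar problems, so we may take $k=1$ with strengths $\theta_i$. For any $q\ge0$, put $\Delta(q)=p^{-1}\sum_i\theta_iq_i$. Since $\|\mathcal A^*q\|\le\Delta(q)$,
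$$\Phi_0(q)_i\ge g\Big(\frac{\theta_i\sum_{i'}K_{ii'}\theta_{i'}q_{i'}}{p^2\{1+\Delta(q)\}}\Big).\tag{A.14}$$

**(iii)** We have $K_{ii'}=\sum_{I,J}|I\cap J|^2/(|I||J|)$, summed over the return intervals of the two assets. Fix an interval $I$ covered by the intervals $J$. At most two of them meet $I$ without lying inside it. Let their overlaps with $I$ be $a$ and $b$, and put $c=|I|-a-b$. Then
$$\sum_J\frac{|I\cap J|^2}{|J|}\ge\frac{a^2+b^2}{h_{\max}}+c\ge\frac{(a+b)^2+2c|I|}{2h_{\max}}\ge\frac{|I|^2}{2h_{\max}}.$$
Dividing by $|I|$ and summing gives $K_{ii'}\ge n:=T/(2h_{\max})-C$. By (A.14), the synchronized solution with $n$ returns is a subsolution of (3.2).

**(iv)** If $q\ne0$ solves (3.2), then $q_i<\theta^2(Kq)_i/p^2$ for every $i$, so $\rho>1$. Conversely, let $\rho>1$, and let $v$ be the Perron vector of $K$ with largest entry one. By (A.14), $(\rho-1)v/(\theta+\rho)$ is a subsolution. All entries of $K$ have order $T$, so $\min_iv_i\ge1/C$. This proves both claims.

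**(ii)** We first show that, with $n=2T/(3h)-C$, every positive probability vector $\nu$ satisfies
$$\sum_i\frac{\nu_i}{(K\nu)_i}\le\frac1n.\tag{A.15}$$
View $P_i$ as a kernel in $L^2([0,T]^2)$. The Gram matrix of the kernels $\{\nu_i/(K\nu)_i\}^{1/2}P_i$ is similar to the stochastic matrix with entries $K_{ii'}\nu_{i'}/(K\nu)_i$. Its norm is therefore one, and every kernel $\kappa$ satisfies
$$\sum_i\frac{\nu_i}{(K\nu)_i}\langle P_i,\kappa\rangle^2\le\langle\kappa,\kappa\rangle.$$
Take $\kappa(s,t)=(1-|s-t|/h)_+$. Then $\langle\kappa,\kappa\rangle\le2hT/3$, and
$$\langle P_i,\kappa\rangle\ge\sum_j\Big(|I_{ij}|-\frac{|I_{ij}|^2}{3h}\Big)\ge\frac{2T}3-2M.$$
This proves (A.15).

By (3.5), we may assume that $\theta^2n>p$. For uniform $\nu$, (A.15) and the inequality between arithmetic and harmonic means give $\lambda_{\max}(K)\ge pn$. So $\rho>1$, and all $q_i$ are positive by the proof of (iv).

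Let $\bar q$ be their mean, and take $\nu_i=q_i/(p\bar q)$. From (A.14) and $1/g(x)=1+1/x$,
$$\frac1{\bar q}=\sum_i\frac{\nu_i}{q_i}\le1+\frac{p(1+\theta\bar q)}{\theta^2\bar q}\sum_i\frac{\nu_i}{(K\nu)_i}\le1+\frac{p(1+\theta\bar q)}{n\theta^2\bar q}.$$
Rearranging gives $\Delta=\theta\bar q\ge(\theta^2-p/n)/(\theta+p/n)=\Delta^{\rm syn}(n)$.

**(v)** Take $p=T$. Two daily calendars offset by $x\in[0,1)$ have $K_{ii'}=T\{(1-x)^2+x^2\}+O(1)$.

*Equal matrices.* For $S$ equal groups with equally spaced closing times, $\lambda_{\max}(K)/p^2\to2/3+1/(3S^2)$. Given $c>2/3$, choose $S$ and $\theta$ with $2/3+1/(3S^2)<\theta^{-2}<c$. Then $\Delta=0$ for large $T$, whereas $\Delta^{\rm syn}(cT)$ is a positive constant.

*Commuting matrices.* Let $P_+$ and $P_-$ correspond to closing times $0$ and $1/2$, with $T-1$ returns each. Take $k=1$. A fraction $\alpha$ of the assets has calendar $P_+$ and strength $1/\alpha$. The others have calendar $P_-$ and strength $\theta$. Then $g(\mathcal A^*q)\preceq g(P_++\theta I)\preceq P_+/2+\theta I$, which gives
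$$\Delta\le1+\theta^2(1/4+\theta).$$
In (3.4) with $n=cT$, each fixed number in $(0,1)$ is a subsolution for small $\alpha$. Hence $\liminf_{\alpha\to0}\Delta^{\rm syn}(cT)\ge1+\theta g(c\theta/2)$. For $c>1/2$, choose $\theta$ small and then $\alpha$ small.

*General matrices.* Take $k=2$ and $v_\pm=(1/\theta,\pm1)'$. Two groups, each a fraction $\alpha$ of the assets, have calendars $P_\pm$ and matrices $v_\pm v_\pm'/\alpha$. The others have calendar $P_+$ and matrix $\operatorname{diag}(0,\theta)$. With $X=\sum_\pm P_\pm\otimes v_\pm v_\pm'$, we have $g(\mathcal A^*q)\preceq g(X)+\theta I$.

Put $O=P_++P_-$. By the Schur complement formula, the block of $g(X)$ belonging to the second factor is $g(X_2)\preceq X_2$, where
$$X_2=O-(P_+-P_-)(\theta^2I+O)^{-1}(P_+-P_-).$$
The Gram matrix of the normalized indicators is tridiagonal with entries $(1/2,1,1/2)$. So the nonzero eigenvalues of $O$ are $s_j=1-\cos\{j\pi/(2T-1)\}$ for $j=1,\dots,2T-2$. Using $(P_+-P_-)^2=2O-O^2$ and $\sum s_j=\sum(2-s_j)$, we get
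$$\operatorname{tr}X_2=\sum_j\frac{\theta^2(2-s_j)}{\theta^2+s_j}\le C_0\theta T$$
for an absolute constant $C_0$. Therefore
$$\Delta\preceq\operatorname{diag}\big(2/\theta^2,\ 2+(C_0+1)\theta^3\big).$$
In (3.4) with $n=cT$, the matrix $s\operatorname{diag}(2/\theta^2,2)$ is a subsolution for any fixed $s\in(0,1)$ once $\alpha$ is small. Hence, as $\alpha\to0$,
$$\Delta^{\rm syn}(cT)\succeq\operatorname{diag}\big(2/\theta^2,\ 2+\theta g(2c\theta/3)\big)-o(1)I.$$
For any $c>0$, choose $\theta$ small and then $\alpha$ small.

In the last two designs, $\bar\Theta$ stays bounded as $\alpha\to0$. So in all three, the gap in $\Delta$ gives a gap in both risks that does not vanish as $T\to\infty$. ∎

### A.5 Proof of Theorem 3.3

Fix a period and a group. The standardized return matrix is $A+X$, where $A$ is the strong factor part, of rank $r_l$, and $X=\mu+z+o_P(\sqrt p)$ in operator norm. We have $\|X\|=O_P(\sqrt p)$, and the pseudoinverse satisfies $\|A^+\|=o_P(p^{-1/2})$.

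By Weyl's inequality, $(I-\hat E_1)A$ and $A(I-\hat E_2)$ both have norm at most $2\|X\|$. Since $A=AA^+A$,
$$\|(I-\hat E_1)A(I-\hat E_2)\|\le4\|X\|^2\|A^+\|=o_P(\sqrt p).$$
Let $E_1$ and $E_2$ project onto the spans of $\Lambda_l$ and of the normalized increments of $F^l$. Multiplying the two bounds by $\|A^+\|$ and using the consistency of $\hat\sigma$ gives $\|\hat E_j-E_j\|=o_P(1)$. Moreover, $\|E_1\mu\|=o_P(\sqrt p)$ by assumption, and $\|\mu E_2\|=O_P(1)$ because $G$ and $F^l$ are independent. Thus (3.6) equals
$$\mu+\{\tilde z+(I-E_1)(z-\tilde z)(I-E_2)\}+o_P(\sqrt p).$$

Given $(B,G)$ and the $F^l$, the matrices in braces are independent and standard normal. Those of the validation periods are also independent of the training data. So the processed data equal a sample from (2.1), up to errors that change $Y_0$ and each $\hat\Xi_v$ by $o_P(1)$ in norm. Section A.3 allows such errors, and the upper bound follows.

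For the lower bound, Gaussian $\beta$ satisfies the condition on $B_l$, and revealing the strong factor part reduces the problem to that of Section A.2. ∎
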